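# Entropy Regularization Makes Policies Robust to Unseen Obstacles, and No Other Symmetric Regularizer Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-regularized policies often survive changes in the dynamics that defeat greedy and $\epsilon$-greedy policies. Existing lower-bound certificates do not explain this, because they hold for all policies alike. We prove the effect for continuous-time Markov decision processes in which the agent moves on an undirected graph of bounded degree. An adversary may block or slow any number of edges, provided that every edge keeps a short detour. The entropy-regularized optimal policy still earns nearly its nominal regularized value, after a slowdown that depends on neither the number of states nor the horizon. Every $\epsilon$-greedy policy can lose almost all of its reward. So can the optimal policy of every other symmetric strictly convex regularizer at low temperature, so the guarantee characterizes Shannon entropy. For navigation in a lattice corridor with detours of length $L$, the best temperature has order $L^2$. In a corridor of width proportional to $L$, the resulting policy is minimax optimal among all stationary policies, up to a constant factor.

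**Keywords.** Entropy regularization; policy robustness; continuous-time Markov decision processes; detailed balance; biased random walks

## 1. Introduction

A policy trained with an entropy bonus often finds its way around an obstacle that was absent in training, while the unregularized policy keeps running into it [2]. In continuous-time reinforcement learning (RL), Cao, Acero, Šiška and Zhang [1] observe that regularized policies tolerate misspecified rates better than both greedy and $\epsilon$-greedy policies. They also observe that worst-case performance first rises and then falls with the temperature.

The usual theoretical explanation is that an entropy-regularized objective bounds a worst-case objective from below [1–3]. These bounds leave three gaps. First, they are valid for every policy, and do not show that the regularized optimum is more robust than any other. Second, their robust sets depend on the policy being certified. Third, the bounds stated in terms of transition probabilities or rates exclude blocked transitions. The rate-based bound [1, Theorem 3.6] also decays exponentially with the horizon. We therefore ask:

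> *Is there a fixed class of large perturbations of the dynamics that the entropy-regularized optimal policy provably withstands, and that other forms of randomization do not?*

We show that there is. When moves can be undone, the softmax form of the optimal policy makes the controlled chain reversible, and its potential is essentially the soft value function. An obstacle acts on both directions of a move, so it leaves this potential unchanged. The deployed chain therefore keeps climbing the nominal value function, whichever routes remain open.

**Our Contribution.**

- We prove that the nominal regularized value is a lower bound on the deployed return, up to a change of time scale and explicit error terms (Theorem 3.1). The robust set does not depend on the policy. It allows blocked edges, time-varying rates, weak noise and perturbed rewards. No transformation of the reward and no mixing assumption is needed.
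- We show that $\epsilon$-greedy policies fail on this set for all $\epsilon$ (Proposition 3.3). We also show that Shannon entropy is the only symmetric strictly convex regularizer with such a guarantee (Theorem 3.4).
- For minimum-time navigation in a corridor, we determine how the worst-case cost depends on the temperature. We match its minimum with a lower bound for all stationary policies (Theorem 3.5).
- We show that no stationary policy has such a guarantee against one-way obstacles (Proposition 3.6).

### 1.1 Closely Related Works

**Entropy-regularized RL and robustness.** Robust RL optimizes against an explicit adversary [4], recently also in continuous time [5]. Policy regularization is exactly dual to reward uncertainty [1, 2, 6, 7], whereas transition uncertainty leads to value-dependent regularizers [8]. Ashlag et al. [3] show that no nonzero reward-independent regularizer can reproduce a transition-robust objective. Our results concern the maximizer and not the objective, so that obstruction does not apply. Other work treats continuity of the regularized policy in the model [9] and safety under action noise [10]. To our knowledge, none of these works proves a horizon-independent guarantee under blocked transitions, or a separation of Shannon entropy from the other regularizers in this respect.

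**Reversible chains.** Several of our tools are classical. Exponentially tilted walks appear in linearly solvable control [11], and their reversibility is familiar from the maximal entropy random walk [12]. Rescaling both directions of an edge preserves a reversible measure [13]; see [14] for the response without detailed balance. We use the path comparison method of Diaconis and Saloff-Coste [15]. We also use the idea, developed by Liu et al. [16], that entropy dissipation yields local equilibrium without mixing. The new step combines these with the soft Bellman equation, so that the dissipation is paid for by the value gained.

**Biased walks and choice rules.** Strong bias traps a random walk among random obstacles [17, 18], and steering along geodesics can slow a walk exponentially [19]. Theorem 3.5 is a worst-case counterpart of the first phenomenon. Logit choice gives reversible dynamics in potential games [20]. Softmax has been derived from independence of irrelevant alternatives, following Luce [21], and for RL by Pitis [22]. We derive that axiom from a performance requirement, using a construction in the spirit of Brownian ratchets [23].

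## 2. Problem Formulation

**Entropy-regularized CTMDP on a graph.** We consider a continuous-time Markov decision process (CTMDP) on a finite connected simple graph $(\mathcal S,E)$ with at least one edge. The action set $\mathcal A_x$ consists of $x$ and its neighbors, and $D\ge3$ is an upper bound on $|\mathcal A_x|$. In the nominal model $\theta$, the rate from $x$ to a neighbor $y$ under action $a$ is
$$
\lambda^a_{xy}=\mathbf 1_{\{a=y\}}+\xi^a_{xy},\qquad \xi^a_{xy}\ge0,\qquad \sum_y\xi^a_{xy}\le\eta\le\tfrac12 . \tag{2.1}
$$
The terms $\xi$ describe arbitrary weak noise. The main case is the *noiseless* model, $\eta=0$. The reward rate is
$$
R(x,a)=h(x)-c(x,a)\in[0,1],
$$
where $c(x,y)=c(y,x)\ge0$ is a cost of moving and $c(x,x)=0$. Gridworlds, mazes, motion-planning roadmaps and puzzles with invertible moves are of this form.

Let $\Pi$ be the set of stationary randomized Markov policies, and let $\rho$ be the initial law. The normalized return at discount rate $\alpha>0$ is
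$$
\bar J_\alpha(\pi;\theta):=\mathbb E^{\pi,\theta}_\rho\int_0^\infty\alpha e^{-\alpha t}\sum_a\pi(a|S_t)R(S_t,a)\,dt .
$$
As in [1], training uses a discount rate $r>0$ and subtracts $\tau\,\mathrm{KL}(\pi\|\mu)(S_t)$ from the reward rate. Here $\tau>0$ and $\mu(\cdot|x)$ is uniform on $\mathcal A_x$. The unnormalized soft value function $V$ and the optimal policy $\pi_\tau$ satisfy
$$
\pi_\tau(a|x)=\mu(a|x)\exp\Big(\frac{R(x,a)+\sum_y\lambda^a_{xy}(V(y)-V(x))-rV(x)}{\tau}\Big). \tag{2.2}
$$
This is the soft Bellman equation, obtained from its discrete-time form [24] by uniformization. We write $pV=\sum_xp(x)V(x)$. Since $0\le\mathrm{KL}(\pi\|\mu)\le\log D$, with value $0$ at $\pi=\mu$,
$$
0\le rV\le1,\qquad r\,\rho V\ge\max_{\pi\in\Pi}\bar J_r(\pi;\theta)-\tau\log D. \tag{2.3}
$$

**Policy robustness.** An *obstacle field* is a function $w:E\to[0,1]$ on undirected edges. An attempted move along $e$ succeeds at rate $w_e$, and $e$ is blocked if $w_e=0$. Let $L\ge1$ be an integer. Borrowing a term from graph spanners [25], we say that $w$ has *stretch at most $L$* if the endpoints of every edge are joined by a path with $\sum_{e\in\text{path}}1/w_e\le L$. We call such a path a *detour*.

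The robust set $\mathcal C_{L,\eta,\kappa}$ consists of all models $\tilde\theta$ with rates
$$
\tilde\lambda^a_{xy}(t)=w_{xy}(t)\mathbf 1_{\{a=y\}}+\tilde\xi^a_{xy}(t)
$$
and rewards $\tilde R$ such that:

- $w(t)$ has stretch at most $L$ for every $t$;
- $\tilde\xi(t)$ satisfies the constraints in (2.1);
- $\tau\log\sum_a\mu(a|x)\,e^{(R(x,a)-\tilde R(x,a))/\tau}\le\kappa$ for every $x$.

The dependence on $t$ is deterministic and measurable. The last condition is a statewise form of the reward constraint in [1, Theorem 3.1]. We write $\mathcal C_L$ for the subset with $\tilde\xi=0$ and $\tilde R=R$.

The number of perturbed edges is unrestricted. An agent that knows a static $w$ can follow any nominal route at most $L$ times more slowly. The policy $\pi_\tau$ knows nothing about $w$ and has no memory.

## 3. Main Theoretical Results

All proofs are in Appendix A.

### 3.1 Robustness to Unseen Obstacles

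Define
$$
B:=1+\tau\log D,\qquad K_0:=\frac{B^2}{\tau}\,L\,D^{3L}e^{2L/\tau}.
$$

**Theorem 3.1.** *For every initial law $\rho$ and every $K\ge1$,*
$$
\inf_{\tilde\theta\in\mathcal C_{L,\eta,\kappa}}\bar J_{r/K}(\pi_\tau;\tilde\theta)\ \ge\ r\,\rho V-\kappa-\frac{K_0}{K}-r\Big(B+\frac\tau2\log|\mathcal S|\Big)-\frac{28B^2}{\tau}K\eta . \tag{3.1}
$$

Evaluating at discount rate $r/K$ is the same as running the deployed system $K$ times faster. Some such allowance is unavoidable, because $w\equiv1/L$ is admissible. The theorem says that a large constant $K$ compensates for every admissible arrangement of obstacles.

The constant $K_0$ depends only on $L$, $D$ and $\tau$, and it decreases in $\tau$ on $(0,2L]$. The term containing $\log|\mathcal S|$ vanishes as the horizon $1/r$ grows. The last term shows that the result is stable under weak noise, uniformly in the horizon.

In the noiseless case with static $w$, $\bar J_\alpha$ equals the normalized discrete-time return with discount factor $1/(1+\alpha)$, where $w_e$ is the success probability of a move. The theorem therefore also covers discrete-time maximum entropy RL.

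**Corollary 3.2.** *Consider a noiseless model on a graph of diameter $\Delta$, and let $\delta\in(0,1)$. Train with $\tau=\delta/\log D$ and $r=\delta/(4\Delta)$. Then for every $\alpha\le\delta^2/(4K_0\Delta)$,*
$$
\inf_{\tilde\theta\in\mathcal C_L}\bar J_\alpha(\pi_\tau;\tilde\theta)\ge\max_xh(x)-3\delta .
$$

No policy earns more than $\max h$ in any of these models. Thus one nominal regularized problem solves the robust control problem to within $3\delta$, at a horizon proportional to the diameter.

### 3.2 Failure of Other Forms of Randomization

The $\epsilon$-greedy policy is $\pi^\epsilon=(1-\epsilon)\pi^*+\epsilon\mu$, where $\pi^*$ is optimal from every state for the unregularized nominal problem.

**Proposition 3.3.** *For every $n\ge2$ there are a noiseless model with $4n-2$ states, $D=7$ and $\max h=1$, an initial state, and a static $\tilde\theta\in\mathcal C_5$ with the following property. The policy $\pi^*$ is unique and does not depend on $r$, and*
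$$
\bar J_\alpha(\pi^\epsilon;\tilde\theta)\le\frac3{n-1}\qquad\text{for all }\epsilon\in[0,1]\text{ and }\alpha>0 .
$$

On the same instances, Corollary 3.2 gives $\pi_\tau$ a return of at least $1-3\delta$ at horizon $O_\delta(n)$.

The failure is not specific to uniform noise. A *symmetric regularizer* is a sequence $\Omega=(\Omega_n)_{n\ge3}$ of lower semicontinuous convex functions from the probability simplex in $\mathbb R^n$ to $[0,\infty]$. Each $\Omega_n$ is permutation invariant, zero at the uniform vector, finite at positive vectors, and strictly convex where finite. Examples are Tsallis entropies, the $\chi^2$, Hellinger and reverse KL divergences, and non-separable functions such as $\|p\|_q^2$ for $1<q<\infty$, each suitably normalized. We call $\Omega$ *Shannon* if there is $b>0$ with $\Omega_n=b\,\mathrm{KL}(\cdot\|\mathrm{Unif})$ for all $n\ge3$.

Let $\pi^\Omega_\tau$ and $V^\Omega$ be the optimal policy and value when $\tau\Omega$ replaces $\tau\,\mathrm{KL}$.

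**Theorem 3.4.** *Let $\Omega$ be a symmetric regularizer that is not Shannon. There is $D$ such that, for each $\delta\in(0,1)$ and all sufficiently small $\tau$, some graph with $3\le|\mathcal A_x|\le D$ has an edge $e$ with the following properties.*

*(i) Removing $e$ leaves the graph connected.*

*(ii) For all sufficiently small $r$, there is a noiseless model on this graph, with $c=0$, such that*
$$
\min_x rV^\Omega(x)\ge1-\delta\qquad\text{and}\qquad\sup_{K\ge1}\bar J_{r/K}(\pi^\Omega_\tau;\tilde\theta)\le\delta\quad\text{for every }\rho,
$$
*where $\tilde\theta$ differs from the nominal model only in that $e$ is blocked.*

The graph does not depend on $r$. Hence, for small $r$ and large $K$, Theorem 3.1 and (2.3) give the Shannon policy a return of at least $1-2\delta-\tau\log D$ in the same deployed model. Arbitrarily small departures from Shannon entropy thus lead to an almost total loss. The detour in the construction has length $O(1/\tau)$, with a constant depending on $\Omega$.

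### 3.3 The Optimal Temperature

The constant $K_0$ covers all graphs and is crude on lattices. For a basic navigation problem we can find the correct order.

Let $d\ge2$ and $N\ge3$. Consider the noiseless model on the corridor $\{0,1,2,\dots\}\times(\mathbb Z/N)^{d-1}$ with nearest-neighbor edges. We call $x_1$ the *height* of $x$. The agent pays cost at rate $1$ until the time $T$ at which it reaches height $0$. The policy minimizing $\mathbb E\int_0^T(1+\tau\,\mathrm{KL}(\pi\|\mu)(S_t))\,dt$ is
$$
\pi_\tau(y|x)=\frac{e^{-1/\tau-\beta(y_1-x_1)}}{2d+1},\qquad\text{where }\ \beta>0,\quad 2d-1+2\cosh\beta=(2d+1)e^{1/\tau}. \tag{3.2}
$$
The bias $\beta$ has order $\max(\tau^{-1/2},\tau^{-1})$. Define the worst-case time per unit distance by
$$
W_L(\pi):=\limsup_{n\to\infty}\frac1n\,\sup_w\,\max_{x:\,x_1=n}\mathbb E^{\pi,w}_xT,
$$
where $w$ ranges over static obstacle fields of stretch at most $L$.

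**Theorem 3.5.** *Let $L\ge12d$ and $\ell=\lfloor L/(3d)\rfloor$. There are constants $c_d,C_d>0$, depending only on $d$, such that:*

*(i) for all $N$ and $\tau$, $\ W_L(\pi_\tau)\le C_dL^d\beta^{-1}e^{7\beta L}$;*

*(ii) if $2\ell$ divides $N$, then $W_L(\pi_\tau)\ge c_dL^d\beta^{-1}e^{c_d\beta L}$ for all $\tau$;*

*(iii) if $N=2\ell$, then $W_L(\pi)\ge c_dL^{d+1}$ for every $\pi\in\Pi$.*

Parts (i) and (ii) prove, for this problem, a rise and fall of performance like the one observed in [1]. For $1\le\tau\ll L^2$, the agent is caught in pockets, at a cost exponential in $L/\sqrt\tau$. For $\tau\gg L^2$, it diffuses, and the cost has order $L^d\sqrt\tau$. The optimal order $L^{d+1}$ is attained exactly when $\tau$ has order $L^2$. By (iii), solving the minimax problem over $\Pi$ exactly would gain only a constant factor at width $2\ell$.

### 3.4 One-Way Obstacles

The symmetry of $w$ cannot be dropped, whichever method produces the policy.

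**Proposition 3.6.** *For every $n\ge2$ there are a noiseless model with $4n+1$ states, $D=10$ and $\max h=1$, and an initial state, with the following property. For every $\pi\in\Pi$, one can block a set of directed moves, each of which keeps a directed detour of at most five steps, so that $\bar J_\alpha(\pi;\tilde\theta)\le2^{1-n}/\alpha$ for all $\alpha>0$.*

## 4. Conclusion

On undirected graphs, entropy regularization protects a policy against all two-way obstacles with short detours, at the price of a slowdown independent of the size of the problem. The cause is detailed balance with respect to the soft value function. Randomization alone does not give this protection, and neither does any other symmetric regularizer. In the corridor problem, the temperature should scale as the square of the anticipated detour length.

**Limitations and Future Work.** Our nominal moves are invertible and nearly deterministic, and the tolerated noise is small. The queueing and market-making models of [1] are therefore not covered. Theorem 3.4 concerns regularizers of the action distribution with a single temperature, and says nothing about state entropy or value-dependent regularizers. We have not proved Theorem 3.5(iii) for corridors much wider than $L$. An extension to diffusions with reflecting obstacles would also be of interest.

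## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

Write $\pi=\pi_\tau$ and fix $\tilde\theta\in\mathcal C_{L,\eta,\kappa}$.

*Step 1: detailed balance.* Let $b$ be the maximum of $|V(y)-V(x)|$ over edges. The noise term $\sum_y\xi^a_{xy}(V(y)-V(x))$ in (2.2) has absolute value at most $\eta b$. Since $\pi\le1$, $R\ge0$ and $rV\le1$, equation (2.2) gives $b\le B+\eta b$. Hence $b\le2B$.

For neighbors $x,y$, define
$$
q(x,y):=\frac1{|\mathcal A_x|}\exp\frac{R(x,y)+V(y)-(1+r)V(x)-2B\eta}{\tau},\qquad m(x):=|\mathcal A_x|\exp\frac{(2+r)V(x)-h(x)}\tau .
$$
Then
$$
\Gamma_{xy}:=m(x)q(x,y)=\exp\frac{V(x)+V(y)-c(x,y)-2B\eta}{\tau}
$$
is symmetric in $x,y$. Since $rV$ and $h$ take values in $[0,1]$,
$$
|\tau\log m-2V|\le B. \tag{A.1}
$$
By (2.2), $e^{-4B\eta/\tau}\pi(y|x)\le q(x,y)\le\pi(y|x)$. Using $B/\tau\ge1$, the deployed rates under $\pi$ can therefore be written as
$$
w_{xy}(t)q(x,y)+\chi_t(x,y),\qquad\chi_t\ge0,\qquad\sum_y\chi_t(x,y)\le\frac{4B\eta}{\tau}+\eta\le\sigma:=\frac{5B\eta}\tau . \tag{A.2}
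$$
The nominal generator $Q$ under $\pi$ has the same form with $w\equiv1$.

*Step 2: comparison of Dirichlet forms.* Let
$$
\mathcal E_w(g):=\sum_{\{x,y\}\in E}w_{xy}\Gamma_{xy}(g(x)-g(y))^2,
$$
and write $\mathcal E$ when $w\equiv1$. We claim that if $w$ has stretch at most $L$, then
$$
\mathcal E(g)\le\Lambda\,\mathcal E_w(g),\qquad\Lambda:=LD^{3L}e^{2L/\tau}. \tag{A.3}
$$
Choose a simple detour for each edge $\{x,y\}$. It has at most $L$ edges, and Cauchy–Schwarz gives
$$
(g(x)-g(y))^2\le L\sum_{\{u,v\}\in\text{detour}}w_{uv}(g(u)-g(v))^2 .
$$
If the detour passes through $x,u,v,y$ in this order, then $\operatorname{dist}(x,u)+\operatorname{dist}(v,y)\le L-1$. Therefore
$$
\Gamma_{xy}/\Gamma_{uv}\le e^{(2B(L-1)+1)/\tau}\le D^{2L}e^{2L/\tau}.
$$
For a given edge $\{u,v\}$, there are at most $D^{L-1}$ choices of the endpoint $x$ on the side of $u$, and then at most $D$ choices of $y$. Summing over edges proves (A.3).

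*Step 3: dissipation is bounded by the value gained.* Both the deployed return and the right side of (3.1) are affine in $\rho$, so we may assume $\rho>0$. Let $p_t>0$ be the law of the deployed chain. Set $f_t=p_t/m$ and $F_t=\sum_xp_t(x)\log f_t(x)$. The function $F$ is bounded and locally Lipschitz. By (A.2), for almost every $t$,
$$
F_t'=-\sum_{\{x,y\}\in E}w_{xy}(t)\Gamma_{xy}(f_t(x)-f_t(y))\log\frac{f_t(x)}{f_t(y)}+\sum_{x,y}p_t(x)\chi_t(x,y)\Big(\log\frac{p_t(y)}{p_t(x)}+\log\frac{m(x)}{m(y)}\Big).
$$
The first sum is at least $4\mathcal E_{w(t)}(\sqrt{f_t})$, because $(u-v)\log(u/v)\ge4(\sqrt u-\sqrt v)^2$.

In the second sum, the weights $p_t(x)\chi_t(x,y)$ have total mass $s\le\sigma$, and $\sum_{x,y}\chi_t(x,y)p_t(y)\le\sigma D$. By Jensen's inequality and $D\ge3$, the terms $\log(p_t(y)/p_t(x))$ contribute at most $s\log(\sigma D/s)\le\sigma\log D$. By (A.1) and $b\le2B$, we have $\log(m(x)/m(y))\le6B/\tau$. Hence
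$$
F_t'\le-4\mathcal E_{w(t)}(\sqrt{f_t})+7B\sigma/\tau . \tag{A.4}
$$

Put $\alpha=r/K$ and $\langle g\rangle=\int_0^\infty\alpha e^{-\alpha t}g_t\,dt$. Define
$$
X:=\langle p_tV\rangle-\rho V+B+\tfrac\tau2\log|\mathcal S| .
$$
Shannon entropy lies in $[0,\log|\mathcal S|]$, so (A.1) gives $\tau(F_0-\langle F\rangle)\le2X$. Integration by parts gives $\langle F'\rangle=\alpha(\langle F\rangle-F_0)$. Averaging (A.4), we obtain
$$
4\tau\big\langle\mathcal E_{w(t)}(\sqrt{f_t})\big\rangle\le2\alpha X+7B\sigma. \tag{A.5}
$$

*Step 4: the Bellman equation.* The Gibbs variational inequality and the constraint on $\tilde R$ give $\sum_a\pi(a|x)(R-\tilde R)(x,a)\le\tau\,\mathrm{KL}(\pi\|\mu)(x)+\kappa$. Taking logarithms in (2.2) and averaging under $\pi$ then yields
$$
\sum_a\pi(a|x)\tilde R(x,a)\ge rV(x)-QV(x)-\kappa. \tag{A.6}
$$
Let $p$ be a probability vector and $f=p/m$. Then
$$
\sum_{E}\Gamma_{xy}\big(\sqrt{f(x)}+\sqrt{f(y)}\big)^2\le2\sum_{x,y}p(x)q(x,y)\le2 .
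$$
We apply in turn the symmetry of $\Gamma$, Cauchy–Schwarz, and (A.3) with the arithmetic–geometric mean inequality:
$$
\begin{aligned}
pQV&\le2B\sum_{E}\Gamma_{xy}|f(x)-f(y)|+2B\sigma\\
&\le2B\sqrt{2\mathcal E(\sqrt f)}+2B\sigma\\
&\le2K\tau\,\mathcal E_w(\sqrt f)+\frac{B^2\Lambda}{K\tau}+2B\sigma .
\end{aligned}
$$
Take $p=p_t$ and $w=w(t)$, and average. By (A.5), together with $K\alpha=r$ and $K\ge1$,
$$
\langle p_tQV\rangle\le rX+K_0/K+\tfrac{11}2KB\sigma .
$$
By (A.6), $\bar J_\alpha(\pi;\tilde\theta)\ge r\langle p_tV\rangle-\langle p_tQV\rangle-\kappa$. The term $r\langle p_tV\rangle$ cancels against the same term in $rX$, and (3.1) follows. ∎

### A.2 Proof of Corollary 3.2

Following a shortest path to a maximizer of $h$ and staying there has nominal return at least $(1+r)^{-\Delta}\max h\ge\max h-r\Delta$. By (2.3), $r\rho V\ge\max h-r\Delta-\delta$. Since $B\le2$ and $|\mathcal S|\le D^\Delta$,
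$$
r\big(\Delta+B+\tfrac\tau2\log|\mathcal S|\big)\le4r\Delta=\delta .
$$
Now apply Theorem 3.1 with $\eta=\kappa=0$ and $K=r/\alpha\ge K_0/\delta$. ∎

### A.3 Proof of Proposition 3.3

Start with the path
$$
s_0,\ s_1,\ x_2,y_2,z_2,\ s_2,\ x_3,y_3,z_3,\ s_3,\ \dots,\ x_n,y_n,z_n,\ s_n .
$$
For $2\le k\le n$, add the edges $\{s_k,s_{k-1}\}$, $\{x_k,s_{k-2}\}$ and $\{y_k,s_{k-1}\}$. All degrees are at most $6$. Set $c=0$, $h(s_0)=1$, $h(s_k)=1/n$ for $k\ge1$, and $h=0$ elsewhere. The initial state is $s_n$.

The states $s_k,x_k,y_k,z_k$ are at distances $k,k-1,k,k+1$ from $s_0$. Each state at distance $j\ge1$ is adjacent to $s_{j-1}$. Let $\pi^*$ move there, and stay at $s_0$. Its value satisfies $V^*(s_0)=1/r$ and $V^*(x)=(h(x)+V^*(s_{j-1}))/(1+r)$. Thus $V^*(s_j)$ is strictly decreasing in $j$, and it exceeds the value of every other state at distance $j$. So $\pi^*$ is the unique maximizer in the Bellman equation.

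Block all the added edges. Their detours have lengths $4$, $5$ and $2$. If $\epsilon=0$, the agent never leaves $s_n$ and earns $1/n$.

If $\epsilon>0$, the deployed chain is a birth–death chain on the path. Let $\nu$ be its stationary law, and put $\varphi(x)=\nu(x)/|\mathcal A_x|$ and $\vartheta=1+3(1-\epsilon)/\epsilon$. The only open greedy moves are $z_k\to s_k$ and $s_1\to s_0$. Detailed balance gives $\varphi(s_k)=\vartheta^{k-1}\varphi(s_1)$ for $k\ge1$, and $\varphi(s_0)\le2\vartheta\varphi(s_1)$. As $|\mathcal A_{s_0}|=3\le|\mathcal A_{s_k}|$,
$$
\nu(s_0)\le\frac{2\vartheta}{\sum_{k=2}^n\vartheta^{k-1}}\le\frac2{n-1}.
$$
Monotone coupling with a stationary copy shows that $\mathbb P_{s_n}(S_t=s_0)\le\nu(s_0)$ for all $t$. The return is therefore at most $2/(n-1)+1/n$. ∎

### A.4 Proof of Theorem 3.4

For $u\in\mathbb R^n$, let $\Phi(u)=\max_p\{p\cdot u-\Omega_n(p)\}$, and let $P(u)$ be the unique maximizer. The finite convex function $\Phi$ has the single subgradient $P(u)$ at each point. Hence $P=\nabla\Phi$, and $P$ is continuous [26, §§23, 25]. The map $P$ commutes with permutations and is unchanged when a constant is added to $u$.

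Because $\Omega_n$ is nonnegative and finite at positive vectors, $\Phi(Mu)/M\to\max_iu_i$ as $M\to\infty$. Since $\Phi(Mu)\le M\,P(Mu)\cdot u$, the vector $P(Mu)$ concentrates on the largest coordinates of $u$.

Given a function $v$ on the vertices of a graph, the *scores* at $x$ are $(v(y)-v(x))_{y\in\mathcal A_x}$. The *choice probabilities* at $x$ are their image under $P$.

A *block* is a finite path, possibly with triangles attached to its vertices by single edges, together with a function $v$ that vanishes at both ends of the path. We treat each end as having one further neighbor, outside the block, with $v=0$. A block is *open* if all its choice probabilities are positive. Its *drift* is then $\sum\log(p^+/p^-)$, where the sum is over path vertices and $p^\pm$ are the probabilities of stepping right and left. Reversing a block changes the sign of its drift.

**Lemma A.1.** *If every open block has drift zero, then $\Omega$ is Shannon.*

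*Proof.* Fix $n_0\ge4$. Call $b>0$ *good* if $P(u)>0$ for all $u\in\mathbb R^n$ with $3\le n\le n_0$ and $\max u-\min u\le b$. By continuity, all small $b$ are good.

Let $b$ be good, and write such a vector as $u=(u_-,u_0,u_+,t_1,\dots,t_{n-3})$. Form a path on which $v$ takes the values
$$
0,\dots,u_-,u_-,u_0,u_+,u_+,\dots,0 .
$$
The dotted parts have steps of size at most $b/2$ and depend only on $u_\pm$ and $b$. Attach $n-3$ triangles to the vertex with value $u_0$, and let $v\equiv t_i$ on the $i$th triangle.

Every score vector has range at most $b$ and between $3$ and $n_0$ entries. So the block is open, and its drift is zero. The vertex with value $u_0$ contributes $\log(P_+(u)/P_-(u))$. No other term depends on $n$ or on the $t_i$. Hence
$$
\log\frac{P_+(u)}{P_-(u)}=G(u_-,u_0,u_+)
$$
for a function $G$ that does not depend on $n$.

Comparing the vectors $(u_-,u_0,u_+,u_-)$ and $(u_-,u_-,u_+,u_0)$ shows that $G$ does not depend on $u_0$. By the invariances of $P$, there is a continuous function $g$ on $[-b,b]$ with $\log(P_i(u)/P_j(u))=g(u_i-u_j)$. This function is odd. Taking $n=3$ gives $g(s+s')=g(s)+g(s')$ for $s,s'\ge0$ with $s+s'\le b$. Thus $g(s)=\beta s$ for some $\beta$, and
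$$
P_i(u)=\frac{e^{\beta u_i}}{\sum_je^{\beta u_j}}\qquad\text{whenever }\max u-\min u\le b. \tag{A.7}
$$
The constant $\beta$ is determined near $0\in\mathbb R^3$, so it does not depend on $b$ or $n_0$.

Suppose the good values had a finite supremum $b^*$. By continuity (A.7) would hold for $b^*$, so $b^*$ would be good. By compactness modulo constants, a larger value would then be good, a contradiction. So (A.7) holds for all $u$ and all $n\ge3$.

Since $P(Mu)$ concentrates on the largest coordinates, $\beta>0$. From $\nabla\Phi=P$ and $\Phi(0)=0$ we get $\Phi(u)=\beta^{-1}\log(\frac1n\sum_ie^{\beta u_i})$. Taking convex conjugates gives $\Omega_n=\beta^{-1}\mathrm{KL}(\cdot\|\mathrm{Unif})$. ∎

We now prove the theorem. By the lemma, there is an open block with drift $-\gamma<0$. Fix it, and fix $s>0$ such that $P>0$ on $[-s,s]^3$. Below, $C$ denotes constants that depend only on $\Omega$ and these choices.

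*The graph.* Put $M=s\lfloor(1-\delta/2)/(s\tau)\rfloor$. Concatenate the following into a path $x_0,\dots,x_I$ with attached triangles:

- a vertex $x_0$ with $v=0$;
- $J$ copies of the block, with $J$ chosen below;
- a ramp on which $v$ takes the values $0,s,2s,\dots,M,M$.

Close the path into a ring with the edge $e=\{x_I,x_0\}$. The degrees are bounded in terms of the block alone, and (i) holds.

Up to order, the scores are $(0,0,M)$ at $x_0$ and $(0,0,-M)$ at $x_I$. All other score vectors belong to a fixed finite list and give positive choice probabilities.

*The chain with $e$ blocked.* Let $p_i^\pm$ be the probability of choosing $x_{i\pm1}$ at $x_i$. As $\tau\to0$, we have $p_0^+\to0$ and $p_I^-\to1/2$. So, for small $\tau$, $p_i^-\ge1/C$ for all $i\ge1$. Then $x_0$ is accessible from every state, and the stationary law $\nu$ is unique.

Each path edge is now a bridge, so the two stationary flows across it are equal. This gives
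$$
\nu(x_i)=\nu(x_0)\,\frac{p_0^+}{p_i^-}\prod_{j=1}^{i-1}\frac{p_j^+}{p_j^-},\qquad i\ge1 .
$$
The product is at most $Ce^{-\gamma k}$ in the $k$th block, and at most $e^{-\gamma J+C(M+1)}$ on the ramp. The mass of an attached triangle is at most $C$ times the mass of its path vertex. Choose $J=\lceil C'(M+1)\rceil$ with $C'$ large. Then $1-\nu(x_0)\le Cp_0^+$, which is at most $\delta/4$ for small $\tau$.

*The reward.* Define
$$
U(x)=\frac{1-\delta/4}r+\tau v(x),\qquad h(x)=1-\frac\delta4+r\tau v(x)-\tau\,\Phi(\text{scores at }x).
$$
Then
$$
rU(x)=h(x)+\max_p\Big\{\sum_{y\in\mathcal A_x}p_y(U(y)-U(x))-\tau\Omega(p)\Big\}.
$$
This is the regularized Bellman equation. By Dynkin's formula, $V^\Omega=U$, and $\pi^\Omega_\tau$ is given by the choice probabilities. In particular, the policy does not depend on $r$.

As $\tau\to0$, the quantity $\tau\Phi(\text{scores at }x)$ tends to $1-\delta/2$ at $x_0$, and to $0$ uniformly elsewhere. Take $\tau$ so small that these errors are at most $\delta/8$. Then take $r$ so small that $|r\tau v|\le\delta/8$. We obtain $rV^\Omega\ge1-\delta$, $h(x_0)\in[0,\delta/2]$, and $h\in[1-\delta/2,1]$ elsewhere.

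The stationary reward with $e$ blocked is thus at most $3\delta/4$. As $\alpha\to0$, the normalized discounted occupancy of this fixed finite chain converges to $\nu$, uniformly in $\rho$. For small $r$, it follows that $\bar J_\alpha(\pi^\Omega_\tau;\tilde\theta)\le\delta$ for all $\alpha\le r$. ∎

### A.5 Proof of Theorem 3.5

We first verify (3.2). For any distribution $p$ on $\mathcal A_x$,
$$
1+\tau\,\mathrm{KL}(p\|\mu(\cdot|x))+\tau\beta\sum_yp(y)(y_1-x_1)=\tau\,\mathrm{KL}(p\|\pi_\tau(\cdot|x))\ge0 .
$$
Apply Dynkin's formula to the height. Every policy with $\mathbb E_xT<\infty$ has regularized cost at least $\tau\beta x_1$, and $\pi_\tau$ attains this value.

**Proof of (i).** The deployed chain is reversible with respect to $m(x)=e^{-2\beta x_1}$. Its conductances are $w_{uv}\Gamma_{uv}$, where $\Gamma_{uv}=e^{-1/\tau-\beta(u_1+v_1)}/(2d+1)$. Define $\mathcal E_w$ as before, and let $\|\cdot\|$ be the norm of $\ell^2(m)$.

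Let $f\in\ell^2(m)$ vanish at height $0$, and extend it by zero to negative heights. Put $g(x)=f(x)-f(x-L\mathbf e_1)$. The shifted function has norm $e^{-\beta L}\|f\|$, so
$$
\|g\|\ge(1-e^{-\beta L})\|f\|\ge\beta Le^{-\beta L}\|f\| .
$$
Concatenate the detours of the $\min(L,x_1)$ vertical edges directly below $x$, and erase loops. The resulting path has $\sum1/w_e\le L^2$ and lies in the ball $\mathcal B_x$ of radius $2L$ around $x$. Therefore
$$
g(x)^2\le L^2\sum_{\{u,v\}\in E,\ u,v\in\mathcal B_x}w_{uv}(f(u)-f(v))^2 .
$$
For these edges, $m(x)\le(2d+1)e^{5\beta L}\Gamma_{uv}$, because $1/\tau\le\beta$. Each edge lies in at most $(5L)^d$ of the balls. Multiplying by $m(x)$ and summing over $x$ gives
$$
\|f\|^2\le\gamma^{-1}\mathcal E_w(f),\qquad\gamma^{-1}:=(2d+1)(5L)^d\beta^{-2}e^{7\beta L}.
$$
The generator killed at height $0$ is bounded and self-adjoint, so its semigroup has norm at most $e^{-\gamma t}$. Applying the semigroup to the constant function gives $\mathbb P_x(T>t)\le\|1\|e^{\beta x_1-\gamma t}$. Hence
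$$
\mathbb E_xT\le\big(\beta x_1+\log^+\|1\|+1\big)/\gamma,
$$
and $W_L(\pi_\tau)\le\beta/\gamma$.

**Proof of (iii).** Here $N=2\ell$ and $\ell\ge4$.

*Step 1: reduction to positive policies.* Suppose that $\pi(y|x)=0$ for some $x$ with $x_1\ge1$ and some neighbor $y$. Let $A$ consist of $y$ and all states of height less than $x_1$. If $y=x+\mathbf e_1$, add also $x+\mathbf e_2$ and $x+\mathbf e_1+\mathbf e_2$. Block every edge between $A$ and its complement except $\{x,y\}$, and set $w=1$ elsewhere.

An endpoint in $A$ of an edge of this cut reaches height $x_1-1$ in at most three steps inside $A$. An endpoint outside $A$ reaches height $x_1+2$ in at most three steps outside $A$. Each horizontal layer has diameter $(d-1)\ell$. So the stretch is at most $13+2(d-1)\ell\le3d\ell\le L$.

The agent never enters $A$ from outside, so $W_L(\pi)=\infty$. We may therefore assume that all moves from positive heights have positive probability.

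*Step 2: a spanning tree of small stretch.* Let $|x_2|\le\ell$ denote the distance from $x_2$ to $0$ in $\mathbb Z/N$. For $k\ge0$, define the sheet
$$
\Sigma_k=\{x:\ x_1+|x_2|\in\{2k,2k+1\}\},\qquad\text{with root }g_k=(2k,0,\dots,0).
$$
Every point of $\Sigma_k$ reaches $g_k$ inside $\Sigma_k$ in at most $d\ell$ steps. To see this, first move $x_3,\dots,x_d$ to zero. Then raise $x_1$ when $x_1+|x_2|$ is even, and reduce $|x_2|$ when it is odd, until $x_2=0$. Finally step down if necessary.

Set $w=1$ on a breadth-first spanning tree of each sheet, rooted at $g_k$. Set $w=1/\ell$ on the *gates* $\{g_k,g_k-\mathbf e_1\}$, $k\ge1$, and $w=0$ elsewhere. The open edges form a spanning tree. Neighboring states lie in equal or consecutive sheets, so the stretch is at most $2d\ell+\ell+1\le L$.

*Step 3: the time spent behind each gate.* Start from height $n$. We may assume $\mathbb ET<\infty$, since otherwise the lower bound below is trivial. Let $I=\{\ell,\dots,\lfloor n/2\rfloor\}$. For $k\in I$, the set $H_k=\{y:y_1+|y_2|\ge2k\}$ contains the initial state and no state of height $0$. It can be left only through the $k$th gate.

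Consider the time interval from the first visit to $g_k$ until the first exit from $H_k$. These intervals are disjoint for different $k$. Let $G_k(y)$ be the expected time spent at $y$ during the $k$th interval.

The gate is crossed exactly once, at rate at most $1/\ell$, so $G_k(g_k)\ge\ell$. Every tree edge $\{u,v\}$ in $H_k$ is crossed equally often in both directions, so $G_k(u)\pi(v|u)=G_k(v)\pi(u|v)$. It follows that
$$
\mathbb ET\ge\ell\sum_{k\in I}\sum_{y\in H_k}\ \prod_{(u,v)}\frac{\pi(v|u)}{\pi(u|v)}, \tag{A.8}
$$
where the product runs over the steps of the tree path from $g_k$ to $y$.

*Step 4: averaging over symmetries.* Move the tree by a uniformly random element $\omega$ of the group of maps $(x_1,x')\mapsto(x_1,\pm x'+t)$, $t\in(\mathbb Z/N)^{d-1}$. The bound (A.8) holds for each moved tree, with $(\omega u,\omega v)$ in place of $(u,v)$.

For a horizontal step, some group element exchanges $u$ and $v$, so the logarithm of the corresponding factor has mean zero. For a vertical step, its mean depends only on the two heights, and changes sign when the step is reversed. Hence there is a function $U$ on the positive integers such that the logarithm of the product has mean $U(2k)-U(y_1)$.

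At every height $j\ge2k-\ell/2$, the set $H_k$ contains all states with $|y_2|\ge\ell/2$. There are at least $\ell^{d-1}$ of them. By Jensen's inequality,
$$
\sup_w\mathbb E^{\pi,w}T\ \ge\ \ell^d\sum_{k\in I}\ \sum_{j\ge2k-\ell/2}e^{U(2k)-U(j)}. \tag{A.9}
$$
Keep only the terms $j=2k'$ with $k'\in I$ and $|k-k'|\le\ell/4$. This set of pairs $(k,k')$ is symmetric, and $e^z+e^{-z}\ge2$. So the double sum is at least the number of pairs, which is at least $n\ell/8-O(\ell^2)$. Thus $W_L(\pi)\ge\ell^{d+1}/8$, and $\ell\ge L/(6d)$.

**Proof of (ii).** Use the same sheets and gates, but open all edges inside each sheet. Extend $w$ periodically to width $N$. The endpoints of any blocked edge lie in a common closed period cell centered on a column of gates. The detours of Step 2 therefore still show that the stretch is at most $L$.

Under $\pi_\tau$, the projection onto one period is a Markov chain that is reversible with respect to $m$. By the proof of (i), it reaches $g_k$ almost surely from every $y\in H_k$. The symmetry of the Green function then gives
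$$
G_k(y)=G_k(g_k)\,m(y)/m(g_k)\ge\ell\,e^{2\beta(2k-y_1)}.
$$
So (A.9) holds with $U(j)=2\beta j$. Its inner sum equals $e^{2\beta\lfloor\ell/2\rfloor}/(1-e^{-2\beta})$, which is at least $e^{\beta\ell/2}/(2\beta)$. Hence $W_L(\pi_\tau)\ge\ell^de^{\beta\ell/2}/(4\beta)$. ∎

### A.6 Proof of Proposition 3.6

Take hubs $s_0,\dots,s_n$. For each $1\le k\le n$, add three *relays of $s_k$*, each adjacent to $s_{k-1}$, to $s_k$ and, if $k<n$, to $s_{k+1}$. Let $h=\mathbf 1_{\{s_0\}}$ and $c=0$, and start at $s_n$.

Given $\pi$, leave only the following moves open:

- all moves out of $s_0$;
- the moves from each $s_k$, $k\ge1$, to its own three relays;
- the move to $s_{k-1}$ from one relay of $s_k$ that is least likely under $\pi(\cdot|s_k)$;
- the moves to $s_{\min(k+1,n)}$ from the other two relays of $s_k$.

Each hub $s_k$ with $k\ge1$ reaches the next and previous hubs in two steps. The hub $s_0$ reaches $s_2$ in two steps and $s_1$ in four. So every blocked move has a directed detour of at most five steps.

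From $s_k$ with $1\le k<n$, the agent selects the relay leading to $s_{k-1}$ with probability at most $1/3$. Getting stuck at a hub or relay can only prevent arrival at $s_0$. By gambler's ruin, each excursion from $s_n$ reaches $s_0$ with probability at most $1/(2^n-1)\le2^{1-n}$.

The expected number of excursions begun by time $t$ is at most $t$. Hence $\mathbb P(S_t=s_0)\le2^{1-n}t$. Integrating against $\alpha e^{-\alpha t}\,dt$ proves the claim. ∎
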